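# Structured Bandit Problems in Networks: Asymptotic Efficiency Is Undecidable When Plays Are Observed in Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—A distributed allocation rule is asymptotically efficient if, at every parameter, its regret has the optimal centralized coefficient of $\log t$. We show that no algorithm can decide whether a bandit network admits such a rule. In our model the bandits exchange no messages and see their neighbors' plays in Gaussian noise. Rewards are independent and Gaussian, and their mean vector lies in a known compact set on which each bandit has a unique best population. Undecidability holds for two reward-observing bandits with six populations in all, a fixed observation channel, and parameter sets that are finite unions of rational line segments. The proof turns any finite or doubly periodic graph into a network that admits an efficient rule exactly when the graph is 3-colorable. For finite parameter sets the question is NP-hard, even with a small constant factor of slack. In contrast, a connected network in this model always admits an efficient rule if plays are seen without noise, or if only one bandit observes rewards and it neighbors all the others, or if all bandits sample the same populations.**

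***Index Terms*—Networked Bandit Problems; Asymptotic Efficiency; Signaling through Actions; Graph Coloring; Undecidability.**

## I. Introduction

### A. Background and Motivation

For a single decision maker, the asymptotic theory of bandit problems has a definitive form. Lai and Robbins [2] found the optimal coefficient of $\log t$ in the regret. When the unknown means are tied together by a known structure, Graves and Lai [3] expressed that coefficient as the value of a linear program; see also [4], [5]. The corresponding question for a network is when a distributed rule can attain the same coefficient.

Kar, Poor and Cui [1] gave a positive answer for a network in which one *major* bandit observes its rewards and the remaining *minor* bandits do not. Their setting has three helpful features: the major bandit's plays are exactly visible, there is only one major bandit, and all bandits face the same populations. They left open the case of several major bandits without direct knowledge of one another's sampling patterns.

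Later work has largely been positive. The centralized coefficient is attained with gossip [6] and with collision sensing [7]. The latter result builds on the idea of communicating through plays [8]. Logarithmic regret survives when collisions cannot be sensed [9], and [10] surveys this line of work. Under a tail condition on the observed learner, a free rider who sees only its sampling counts has bounded regret [11]. These results suggest looking for a network version of the Graves–Lai program, from which one could read off whether a given network can be efficient.

We show that there is no algorithmic criterion of this kind. We consider Gaussian rewards with a known compact parameter set and unique best populations. The bandits may have different populations, and they learn from one another only through noisy observations of plays. On a connected network, each of the three features above is by itself enough for efficiency, provided in the second case that the major bandit neighbors all the others (Theorem 4). When all three are removed, the existence of an efficient rule is undecidable, already for two bandits and six populations (Theorem 3). The centralized coefficient in these examples is given by a one-line formula.

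The mechanism is as follows. An efficient rule has no regret to spare for signaling, so a bandit can signal only through the timing and order of the exploration that it must do anyway. When this barely suffices, the schedules used at different parameter values must fit together as the colors of a graph do.

Hardness results are known in neighboring areas. Finite decentralized detection problems are NP-hard [12]. Planning in partially observed Markov chains [13], distributed synthesis [14] and network coding [15] are undecidable. Bandit learnability of an abstractly specified function class can be independent of the axioms of set theory [16]. Our problem has no state dynamics, no correlated rewards and no interaction between the bandits' payoffs, and its input is a finite list of rational numbers. To our knowledge, undecidability has not previously been shown for Lai–Robbins efficiency. A different global obstruction, concerning minimax regret without collisions, appears in [17].

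Several ideas in the proofs are borrowed. The link between side information and coloring goes back to Witsenhausen [18]. Running several copies of a protocol and rewiring them is a standard device in distributed computing [19]. Our rules estimate cheaply and then verify, as in [5] and in feedback coding [20]. Undecidable periodic coloring and satisfiability problems appear in [21], [22].

Section II describes the model and the centralized lower bound. Section III gives the construction and states the two theorems. Section IV proves the main theorem, and Section V discusses its scope. The appendix contains the general allocation rule and the proof of Theorem 4.

### B. Notation

Logarithms are natural unless a base is shown. We identify $\mathbb R^2$ with $\mathbb C$. Probability and expectation under $\theta$ are written $\mathbb P_\theta$ and $\mathbb E_\theta$, and $\mathbb I_{(\cdot)}$ is an indicator. For the Kullback–Leibler divergence we use the chain rule and the inequality

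$$D(Q\|P)\ge Q(A)\log\frac1{P(A)}-\log 2,\tag{1}$$

valid for every event $A$. The average of $h$ independent standard normal variables exceeds $z\ge0$ with probability at most $e^{-hz^2/2}$.

A *3-coloring* of a graph assigns colors $1,2,3$ to its vertices so that adjacent vertices differ. A *doubly periodic graph* has vertex set $S\times\mathbb Z^2$, with $S$ finite. It is specified by a finite list of triples $(a,a',d)\in S\times S\times\mathbb Z^2$, none of the form $(a,a,0)$. Each triple joins $(a,p)$ to $(a',p+d)$ for all $p\in\mathbb Z^2$.

## II. Problem Formulation

### A. Setup

There are $N$ bandits, placed at the vertices of a connected undirected graph. Bandit $n$ has populations $0,\dots,k_n-1$, with $k_n\ge2$. At stage $t$ it plays a population $\psi^n_t$. Population $j$ of bandit $n$ pays a normal reward with mean $\theta_{n,j}$ and variance one. The vector $\theta=(\theta_{n,j})$ is unknown and belongs to a known set $\Theta$.

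The bandits in a nonempty set $\mathcal M$ are major and observe their own rewards. The others are minor and observe no rewards. After stage $t$, every neighbor of bandit $n$ receives the signal

$$v(\psi^n_t)+\sigma Z,\tag{2}$$

where $Z$ is standard normal in $\mathbb R^2$, $\sigma\ge0$, and the *signatures* $v(0),v(1),\dots$ are known distinct points of $\mathbb R^2$. All reward and signal noises are independent. There is no other communication.

In a *distributed allocation rule*, each bandit's play is a function of its own past observations and of a random seed. We allow the seed to be shared by all bandits, although the rules we construct need no seed.

We make two assumptions.

**(E.1)**: The set $\Theta$ is compact. For each $\theta\in\Theta$, every bandit $n$ has a unique population $j^*_n(\theta)$ of largest mean.

**(E.2)**: Distinct points of $\Theta$ differ in some mean belonging to a major bandit.

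By (E.1), the vector $j^*(\theta)=(j_n^*(\theta))_n$ is locally constant on $\Theta$. Assumption (E.2) is automatic when all bandits are major.

Let $T^n_t(j)$ count the plays of $j$ by bandit $n$ up to stage $t$, and put $\Delta_{n,j}(\theta)=\max_i\theta_{n,i}-\theta_{n,j}$. The network regret, which is $N$ times the average regret of [1], is

$$R_t(\theta)=\sum_{n,j}\Delta_{n,j}(\theta)\,\mathbb E_\theta[T^n_t(j)].$$

A rule is *good* if $R_t(\theta)=o(t^\alpha)$ for all $\theta\in\Theta$ and $\alpha>0$.

### B. Preliminary results

Let $B(\theta)$ be the set of $\lambda\in\Theta$ such that $j^*(\lambda)\ne j^*(\theta)$, while $\lambda$ and $\theta$ agree in the coordinates $(n,j_n^*(\theta))$, $n\in\mathcal M$. The Graves–Lai coefficient is

$$C(\theta)=\inf_{w\ge0}\Big\{\sum_{n\in\mathcal M,\,j}w_{n,j}\Delta_{n,j}(\theta)\ :\ \sum_{n\in\mathcal M,\,j}w_{n,j}\frac{(\theta_{n,j}-\lambda_{n,j})^2}{2}\ge1\ \ \forall\lambda\in B(\theta)\Big\}.\tag{3}$$

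It is finite by (E.1)–(E.2). The following bound is classical [2], [3].

**Lemma 1** *Every good rule, distributed or centralized, satisfies*

$$\liminf_{t\to\infty}\sum_{n\in\mathcal M,\,j}\frac{\mathbb E_\theta[T^n_t(j)]}{\log t}\,\frac{(\theta_{n,j}-\lambda_{n,j})^2}{2}\ge1\qquad\text{for all }\lambda\in B(\theta).\tag{4}$$

*Consequently $\liminf_t R_t(\theta)/\log t\ge C(\theta)$.*

*Proof:* Choose $n$ with $j_n^*(\lambda)\ne j_n^*(\theta)$. By goodness, the event $\{T_t^n(j_n^*(\theta))\ge t/2\}$ has probability tending to one under $\theta$. Under $\lambda$ its probability is $o(t^{\alpha-1})$ for every $\alpha>0$. Inequality (1) and the chain rule give (4).

If $\liminf_t R_t(\theta)/\log t$ is finite, take a subsequence realizing it along which $\mathbb E_\theta[T^n_t(j)]/\log t$ converges for every inferior population. Best populations contribute nothing to (4), so the limits form a feasible point of (3). ∎

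A distributed rule is *asymptotically efficient*, or simply *efficient*, if

$$\limsup_{t\to\infty}R_t(\theta)/\log t\le C(\theta)\qquad\text{for all }\theta\in\Theta.$$

**Remark 2** Suppose that $\Theta$ is a finite union of rational polytopes. Then (E.1), (E.2) and the definition (3) are first-order statements about real numbers. Quantifier elimination therefore checks the assumptions and produces $C$ as a semialgebraic function. Theorem 4(a) below shows that a centralized rule always attains $C$. Thus the centralized coefficient is known exactly on the class of inputs that we use.

## III. Existence of Asymptotically Efficient Distributed Allocation Rules

**The two-bandit network:** There are two adjacent bandits, both major. Bandit 1 has populations $0,1,2,3$, and bandit 2 has populations $0,1$. The signatures are

$$v(0)=0,\qquad v(j)=e^{2\pi\mathrm i j/3}\quad(j=1,2,3).\tag{5}$$

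We take $\sigma=1$ in the construction and its analysis. For another $\sigma>0$, divide all the means below by $\sigma$. Every one-stage divergence is then divided by $\sigma^2$, and the same proofs apply with sample sizes multiplied by $\sigma^2$ and rewards measured in units of $1/\sigma$.

**The parameter set of a graph:** Let $V\subset[1,2]$ and $E\subset V\times V$ be compact, with $(x,x)\notin E$ for all $x$. We regard $(V,E)$ as a graph, ignoring orientation when we color it. List the four means of bandit 1 and then the two means of bandit 2. The set $\Theta(V,E)\subset\mathbb R^6$ consists of the following points.

| Parameter | Range | Means | $j^*$ | $C$ |
|---|---|---|---|---|
| $\theta(x)$ | $x\in V$ | $(x,0,0,0;\ x,0)$ | $(0,0)$ | $2x/3$ |
| $\theta^j(x)$ | $x\in V$, $j=1,2,3$ | as for $\theta(x)$, but with $\theta_{1,j}=3$ | $(j,0)$ | $0$ |
| $\lambda(x,y)$ | $(x,y)\in E$ | $(x,0,0,0;\ y,3)$ | $(0,1)$ | $0$ |

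Assumptions (E.1)–(E.2) hold. To verify the last column, note that a coordinate equal to 3 determines $j^*$. Hence $B$ is empty in the last two rows. Since $E$ avoids the diagonal, $B(\theta(x))=\{\theta^1(x),\theta^2(x),\theta^3(x)\}$. The constraints in (3) are then $w_{1,j}\ge2/9$ for $j=1,2,3$, and each of these populations has gap $x$.

At $\theta(x)$, a centralized rule excludes the parameters $\lambda$ at no logarithmic cost, by comparing the rewards of the two populations numbered 0. In the network, the same comparison must be carried by the $\frac23\log t$ exploratory plays of bandit 1.

The main result is the following.

**Theorem 3** *Fix a rational $\sigma>0$ and consider the two-bandit network with signatures (5). All parameter sets below satisfy (E.1)–(E.2).*

*(i) From a finite or doubly periodic graph $\Gamma$ one can compute a parameter set that admits an efficient distributed rule if and only if $\Gamma$ is 3-colorable. In the finite case this is a finite set of rational points. In the periodic case it is a finite union of closed segments with rational endpoints.*

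*(ii) No algorithm decides, given such a union of segments, whether an efficient distributed rule exists.*

*(iii) There is an absolute constant $\delta_0>0$ for which it is NP-hard, given a finite rational $\Theta$, to distinguish the following cases: an efficient distributed rule exists; or every good distributed rule has $\limsup_tR_t(\theta)/\log t>(1+\delta_0)C(\theta)$ at some $\theta$ with $C(\theta)>0$.*

The next theorem shows that all three departures from [1] are needed. It holds for any signatures and any number of bandits.

**Theorem 4** *Let (E.1)–(E.2) hold on a connected network. An efficient distributed rule exists in each of the following cases:*

*(a) plays are seen exactly, that is, $\sigma=0$;*

*(b) there is one major bandit, and it is adjacent to every other bandit;*

*(c) all bandits have the same populations, that is, $k_n$ and $\theta_{n,j}$ do not depend on $n$.*

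Case (c) answers the questions of [1] for Gaussian rewards under (E.1). With common populations, any nonempty set of major bandits suffices, and neither messages nor exact sampling patterns are needed.

## IV. Proof of Theorem 3

We first extract colorings from an arbitrary rule. We then build rules from approximate colorings, and finally place a periodic graph inside a compact parameter set.

### A. From rules to colorings

Given a map $u$ from vertices to $\{0,1,2,3\}$, call an edge $(x,y)$ *defective* unless either $u(x)=u(y)=0$, or $u(x)$ and $u(y)$ are distinct and both nonzero. By (5),

$$|v(u(x))-v(u(y))|^2\le\tfrac32\big(\mathbb I_{(u(x)\ne0)}+\mathbb I_{(u(y)\ne0)}\big)-\tfrac12\,\mathbb I_{((x,y)\text{ is defective})}.\tag{6}$$

Indeed, the left side is 3 for distinct nonzero values, 1 if exactly one value is zero, and 0 for equal values.

**Lemma 5** *Let $V_0\subset V$ be finite, $x_0\in V_0$ and $\delta\ge0$. Suppose that a good distributed rule for $\Theta(V,E)$ satisfies*

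$$\limsup_t R_t(\theta(x))/\log t\le(1+\delta)C(\theta(x))\qquad\text{for all }x\in V_0.$$

*Then there is a random map $u:V_0\to\{0,1,2,3\}$ such that $u(x_0)\neq0$ almost surely, and each edge of $E$ within $V_0$ is defective with probability at most $28\delta$.*

*Proof:* For each $x\in V_0$, run a copy of the network under $\theta(x)$. Use the same seed in all copies and independent noises. Let $\psi^n_s(x)$ be the play of bandit $n$ in copy $x$ at stage $s$. Put

$$U_x=\mathbb E\,\#\{s\le t:\psi^1_s(x)\ne0\},\qquad H_x=\mathbb E\,\#\{s\le t:\psi^2_s(x)=1\}.$$

Then $R_t(\theta(x))=x(U_x+H_x)$. By (4) and the hypothesis,

$$\tfrac23-o(1)\le\frac{U_x}{\log t}\le\tfrac23(1+\delta)+o(1),\qquad \frac{H_x}{\log t}\le\tfrac23\delta+o(1).\tag{7}$$

Fix $(x,y)\in E$ with $x,y\in V_0$. Let $Q$ be the joint law of the seed and of copies $x$ and $y$ up to stage $t$. Define a second law $P$ by keeping all four bandits' decision functions and making three changes:

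- bandit 1 of copy $x$ receives its signals from bandit 2 of copy $y$;
- bandit 2 of copy $y$ receives its signals from bandit 1 of copy $x$;
- population 1 of bandit 2 in copy $y$ has mean 3.

Under $P$, the two rewired bandits form a network running the rule under $\lambda(x,y)$.

Consider the event that bandit 2 of copy $y$ plays 0 at least $t/2$ times. Its $Q$-probability tends to one by (7). Under $\lambda(x,y)$ each such play costs $3-y\ge1$, so its $P$-probability is at most $2R_t(\lambda(x,y))/t$. Goodness and (1) give

$$D(Q\|P)\ge(1-o(1))\log t.\tag{8}$$

Let $W_{xy}$ be the expected number, under $Q$, of stages $s\le t$ at which $(x,y)$ is defective for the map $\psi^1_s(\cdot)$. The chain rule and (6) give

$$\begin{aligned}D(Q\|P)&=\sum_{s\le t}\mathbb E_Q\Big[\tfrac12\sum_{n=1}^2\big|v(\psi^n_s(x))-v(\psi^n_s(y))\big|^2+\tfrac92\,\mathbb I_{(\psi^2_s(y)=1)}\Big]\\ &\le\tfrac34(U_x+U_y)-\tfrac14W_{xy}+\tfrac12(H_x+H_y)+\tfrac92H_y\\ &\le\big(1+\tfrac{14}3\delta+o(1)\big)\log t-\tfrac14W_{xy}.\end{aligned}$$

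Comparison with (8) yields $W_{xy}\le(\frac{56}3\delta+o(1))\log t$.

On maps $u$ with $u(x_0)\ne0$, define the probability distribution

$$\pi_t(u)=\frac1{U_{x_0}}\sum_{s\le t}\mathbb P\big(\psi^1_s(x)=u(x)\text{ for all }x\in V_0\big).$$

Under $\pi_t$, the edge $(x,y)$ is defective with probability at most $W_{xy}/U_{x_0}\le28\delta+o(1)$. There are finitely many maps, so $\pi_t$ has a subsequential limit. Any such limit has the required properties. ∎

**Corollary 6** *If $\Theta(V,E)$ admits an efficient distributed rule, every finite subgraph of $(V,E)$ is 3-colorable.*

*Proof:* It suffices to treat a connected finite subgraph. Lemma 5 with $\delta=0$ gives a map with no defective edge and with $u(x_0)\ne0$. Nonzero values propagate along nondefective edges, so this map is a 3-coloring. ∎

### B. From colorings to rules

Call $(V,E)$ *almost 3-colorable* if for every $\varepsilon\in(0,1)$ there are $\gamma>0$ and maps $u_1,\dots,u_q:V\to\{1,2,3\}$ with the following property. Whenever $(x,y)\in E$ and $\xi,\zeta\in V$ satisfy $|\xi-x|\le\gamma$ and $|\zeta-y|\le\gamma$,

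$$\#\{i:u_i(\xi)\ne u_i(\zeta)\}\ge(1-\varepsilon)q.\tag{9}$$

A finite 3-colorable graph has this property, with $q=1$.

We reduce the design of a rule to that of a short verification protocol. The reduction applies to every network of Section II.

A *check* is a distributed protocol indexed by an integer $L\ge1$. Each bandit $n$ enters it with a tentative best population $b_n$ and knows those of its neighbors. The protocol uses fresh observations, its duration depends only on $L$, and at its end each bandit accepts or rejects. The check has *cost* $c:\Theta\to[0,\infty)$ if there is a constant $K$ such that the duration is at most $KL$ and, for all $L$ and $\theta$:

- **(C.1)** if $b\ne j^*(\theta)$, all bandits accept with probability at most $Ke^{-L}$;
- **(C.2)** if $b=j^*(\theta)$, some bandit rejects with probability at most $KL^{-5}$, and the expected regret of the protocol is at most $c(\theta)L+K\sqrt L$.

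**Lemma 7** *Let (E.1)–(E.2) hold on a connected network. Suppose that there are checks with costs $c_1,c_2,\dots$ such that $\limsup_m c_m(\theta)\le C(\theta)$ for every $\theta$. Then an efficient distributed rule exists.*

The proof is in the appendix.

**Lemma 8** *If $(V,E)$ is almost 3-colorable, then $\Theta(V,E)$ admits an efficient distributed rule.*

*Proof:* Fix $\varepsilon$, and take $\gamma,u_1,\dots,u_q$ as in (9). By Lemma 7, it suffices to construct a check of cost $(1-\varepsilon)^{-3}C$. Both bandits know $b$. A bandit with nothing else to do plays $b_n$, and we pad all cases to a common duration in this way.

If both entries of $b$ are nonzero, the bandits reject. If exactly one entry $b_n$ is nonzero, bandit $n$ plays it $L$ times and accepts if the sample mean exceeds $3/2$, while the other bandit accepts. The sampled mean is 3 when $b=j^*(\theta)$ and 0 otherwise. Both error probabilities are thus at most $e^{-9L/8}$, and there is no regret when $b$ is correct.

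Now let $b=(0,0)$. Choose a finite $F\subset V$ that is $\gamma/8$-dense in $V$, and put

$$h=\Big\lceil\frac{2L}{9q(1-\varepsilon)^3}\Big\rceil.$$

The check has four steps.

1. Both bandits play 0 for $\lceil8L/\gamma^2\rceil$ stages, obtaining sample means $\hat x$ and $\hat y$.
2. Bandit 1 picks a point $\xi\in F$ nearest to $\hat x$. It sends the index of $\xi$ in binary, playing population 0 or 1 for $\lceil\sqrt L\rceil$ stages per bit. Bandit 2 decodes each bit by the signature nearest to the average signal. It obtains $\zeta\in F$, chosen arbitrarily if the index is invalid.
3. For each $i\le q$ and $r\in\{0,1,2\}$, bandit 1 plays $u_i(\xi)\oplus r$ for a block of $h$ stages. Here $\oplus$ is cyclic addition on $\{1,2,3\}$, so each nonzero population is played $qh$ times.
4. Bandit 1 accepts if $|\hat x-\xi|\le\gamma/2$ and its three sample means from Step 3 are at most $3\varepsilon$. Bandit 2 accepts if $|\hat y-\zeta|\le\gamma/2$ and, in every block $(i,r)$, its average signal lies within $\sqrt3\,\varepsilon$ of $v(u_i(\zeta)\oplus r)$.

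*Under $\theta(x)$.* Except with probability exponentially small in $\sqrt L$, uniformly in $x$, both estimates are within $\gamma/8$ of $x$, the index is decoded correctly, and all the averages from Step 3 pass their tests. In that case $|\hat x-\xi|\le\gamma/4$ and $|\hat y-\zeta|\le\gamma/2$, so both bandits accept. The regret is at most

$$3qhx+O(\sqrt L)=(1-\varepsilon)^{-3}\,\tfrac{2x}3\,L+O(\sqrt L).$$

This proves (C.2).

*Under $\theta^j(x)$.* Bandit 1 accepts with probability at most $\exp(-\frac92qh(1-\varepsilon)^2)\le e^{-L}$.

*Under $\lambda(x,y)$.* The probability that $|\hat x-x|>\gamma/2$ or $|\hat y-y|>\gamma/2$ is at most $4e^{-L}$. Otherwise, acceptance requires $|\xi-x|\le\gamma$ and $|\zeta-y|\le\gamma$. Condition on any such outcome of Steps 1 and 2.

By (9), in at least $3q(1-\varepsilon)$ blocks the signature sent lies at distance $\sqrt3$ from the one that bandit 2 expects. Such a block passes only if the average noise has a component of at least $\sqrt3(1-\varepsilon)$ in a given direction. The blocks are conditionally independent, so all of them pass with probability at most

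$$\exp\big(-3q(1-\varepsilon)\cdot\tfrac32h(1-\varepsilon)^2\big)\le e^{-L}.$$

This proves (C.1). ∎

### C. Periodic graphs in compact parameter sets

We let $\mathbb Z^2$ act on a circle by two independent rotations. Written multiplicatively, these rotations are piecewise linear with rational coefficients, a device related to Kari's construction of aperiodic tiles [23]. The approximate colorings come from Rokhlin towers, combined by the correlated sampling used in [24].

**Lemma 9** *From a doubly periodic graph $\Gamma$ one can compute $(V,E)$ as in Section III, with $V$ and $E$ finite unions of closed rational segments, such that:*

*(i) $(V,E)$ contains a copy of $\Gamma$;*

*(ii) if $\Gamma$ is 3-colorable, then $(V,E)$ is almost 3-colorable.*

*Proof:* For $a\in S$, choose rational affine bijections $\iota_a$ from $[1,5]$ onto pairwise disjoint closed subintervals of $[1,2]$. Let $V$ be the union of these intervals. The point $x=\iota_a(z)$ has *type* $a$ and *phase* $\phi(x)=\log_5z\in\mathbb R/\mathbb Z$. Put $\omega=(\log_52,\log_53)$. By unique factorization, the map $p\mapsto p\cdot\omega$ from $\mathbb Z^2$ to $\mathbb R/\mathbb Z$ is injective.

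For each triple $(a,a',d)$ of $\Gamma$, put into $E$ all pairs $(x,y)$ of types $a,a'$ with

$$\phi(y)=\phi(x)+d\cdot\omega.$$

In terms of $x=\iota_a(z)$ and $y=\iota_{a'}(z')$, this says that $z'=2^{d_1}3^{d_2}5^mz$ for some integer $m$. Only finitely many $m$ can occur. Hence $E$ is a computable finite union of closed, possibly degenerate, rational segments. It avoids the diagonal, since $a=a'$ implies $d\ne0$.

Sending $(a,p)$ to a point of type $a$ and phase $p\cdot\omega$ embeds $\Gamma$. This proves (i).

For (ii), let $\chi$ be a 3-coloring of $\Gamma$, and let $D_0$ bound $\|d\|_\infty$ over its triples. Take an integer $M>D_0$ and set $\Lambda=\{1,\dots,M\}^2$. Choose $\ell\in(0,1)$ so small that the arcs

$$J_p=[p\cdot\omega,\ p\cdot\omega+\ell),\qquad p\in\Lambda,$$

are disjoint. Choose $g\in(0,\ell/3)$ with $1/g$ an integer. Finally, choose $\gamma>0$ so that points of $V$ within distance $\gamma$ have the same type and have phases within $g$.

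Draw shifts $\tau_1,\dots,\tau_\nu$ independently and uniformly from the grid $g\mathbb Z/\mathbb Z$. To color a point $\xi$ of type $a$, find the first $i$ for which $\phi(\xi)-\tau_i$ lies in some $J_p$, and set $u(\xi)=\chi(a,p)$. If there is no such $i$, set $u(\xi)=1$. The equally likely shift sequences give a finite list of maps $u_1,\dots,u_q$.

Let $(x,y)\in E$ arise from $(a,a',d)$, and let $\xi,\zeta\in V$ be within $\gamma$ of $x,y$. Call a shift $\tau$ *relevant* if $\phi(\xi)-\tau$ or $\phi(\zeta)-\tau$ lies in some $J_p$. Call it *aligned* if $\phi(\xi)-\tau\in J_p$ and $\phi(\zeta)-\tau\in J_{p+d}$ for some $p\in\Lambda\cap(\Lambda-d)$. If the first relevant shift is aligned, then

$$u(\xi)=\chi(a,p)\ne\chi(a',p+d)=u(\zeta).$$

For a relevant shift, $\phi(x)-\tau$ lies in $[p\cdot\omega-g,\ p\cdot\omega+\ell+g]$ for some $p\in\Lambda\cup(\Lambda-d)$. A shift is aligned whenever $\phi(x)-\tau$ lies in one of the disjoint arcs $(p\cdot\omega+g,\ p\cdot\omega+\ell-g)$, $p\in\Lambda\cap(\Lambda-d)$. The grid probability of an arc differs from its length by at most $g$. Therefore

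$$\mathbb P(\text{relevant})\le\beta_+:=(M+D_0)^2(\ell+3g),\qquad \mathbb P(\text{aligned})\ge\beta_-:=(M-D_0)^2(\ell-3g).$$

Aligned shifts are relevant, so

$$\mathbb P\big(u(\xi)\ne u(\zeta)\big)\ge\frac{\beta_-}{\beta_+}\big(1-(1-\beta_-)^\nu\big).$$

This bound does not depend on $x,y,\xi,\zeta$. It exceeds $1-\varepsilon$ if we take first $M$ large, then $g/\ell$ small, and then $\nu$ large. ∎

### D. Completion of the proof

We use two published theorems.

- *Berger [25].* No algorithm decides whether translates of a given finite set of unit squares with labeled sides can tile the square grid so that touching sides have equal labels.
- *Petrank [26].* For some $\varepsilon_0>0$, it is NP-hard to distinguish 3-colorable finite graphs from those in which every assignment of three colors leaves at least a fraction $\varepsilon_0$ of the edges monochromatic.

*Part (i).* If $\Gamma$ is finite, place its vertices at distinct rational points of $[1,2]$ and orient its edges arbitrarily. Corollary 6 and Lemma 8 give the equivalence.

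If $\Gamma$ is doubly periodic, take $(V,E)$ from Lemma 9. Then $\Theta(V,E)$ is a finite union of rational segments. A 3-coloring of $\Gamma$ gives an efficient rule by Lemmas 9(ii) and 8. Conversely, an efficient rule makes every finite subgraph of $\Gamma$ 3-colorable, by Corollary 6 and Lemma 9(i). Compactness of $\{1,2,3\}^{S\times\mathbb Z^2}$ then gives a 3-coloring of $\Gamma$.

*Part (ii).* By part (i) and Berger's theorem, it suffices to turn a tile set into a doubly periodic graph that is 3-colorable exactly when a tiling exists. We use the standard reduction from satisfiability to coloring (see [27]).

For each tile $w$ and site $p$, introduce a Boolean variable $w_p$. Impose the clause $\bigvee_ww_p$ at each site. Also impose $\bar w_p\vee\bar w'_{p+e}$ whenever $e\in\{(1,0),(0,1)\}$ and tile $w'$ does not match tile $w$ in direction $e$. These clauses are satisfiable exactly when a tiling exists.

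At each site $p$, place a triangle $\mathsf T_p,\mathsf F_p,\mathsf B_p$. For both directions $e$, join $\mathsf T_{p+e}$ to $\mathsf F_p,\mathsf B_p$, and join $\mathsf F_{p+e}$ to $\mathsf T_p,\mathsf B_p$. This forces the same three colors, called $\mathsf T,\mathsf F,\mathsf B$, at all sites. For each variable, add the triangle $w_p,\bar w_p,\mathsf B_p$.

An OR gate with inputs $f,f'$ is a new triangle $z,z',o$, together with edges $zf$, $z'f'$ and $o\mathsf B_p$. If both inputs have color $\mathsf F$, the output $o$ must have color $\mathsf F$. For any Boolean inputs, the gate can be colored so that $o$ is their disjunction. Represent each clause by a chain of gates, and join its final output to $\mathsf F_p$. The resulting graph is doubly periodic, and it is 3-colorable exactly when the clauses are satisfiable.

*Part (iii).* Given a finite graph, add a root $x_0$ and join it to each original vertex by a new path of length two. This preserves 3-colorability. Form the parameter set as in part (i), which takes polynomial time. If the original graph is 3-colorable, an efficient rule exists.

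Put $\delta_0=\varepsilon_0/100$. Suppose that a good rule is within the factor $1+\delta_0$ at every $\theta(x)$, and take the random map of Lemma 5. Consider an original edge together with the two edges leading from the root to one of its ends. With probability at least $1-84\delta_0$, none of the three is defective. The ends of the original edge then have distinct nonzero colors.

After replacing the value 0 by 1, some realization therefore leaves at most a fraction $84\delta_0<\varepsilon_0$ of the original edges monochromatic. This cannot happen for the second kind of graph in Petrank's theorem, which proves (iii). ∎

**Remark 10** No argument that examines a bounded number of parameter values can detect every failure of efficiency. Given $m$, let $\Gamma$ be a wheel whose rim has $2m+1$ vertices. It is not 3-colorable, so its parameter set admits no efficient rule. Any $m$ of its parameters, however, involve at most $2m$ vertices, and these induce a 3-colorable subgraph. The values of $C$ do not change on passing to that subgraph. By Lemma 8, some rule attains $C$ at all $m$ parameters.

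## V. Conclusions

For connected Gaussian bandit networks satisfying (E.1)–(E.2), an efficient distributed rule exists under each of the three conditions of Theorem 4. Without them, its existence encodes graph coloring. It is NP-hard to decide for finite parameter sets and undecidable for finite unions of segments, although the centralized coefficient remains explicit. Any effective criterion for distributed efficiency must therefore restrict the information structure or the parameter set.

The undecidability result concerns exact attainment of the centralized coefficient, and it uses purpose-built parameter sets and the signatures (5). We have not determined whether the best achievable multiple of $C$ can be computed to arbitrary accuracy. For that problem we prove only the NP-hardness in Theorem 3(iii). The case of convex parameter sets, where ties between best populations must be allowed, is also left open.

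## VI. Appendix

### A. Proof of Lemma 7

Let $K_m$ be the constant of the $m$-th check. Choose $m(r)\to\infty$ so slowly that $K_{m(r)}\le r^{1/4}$ for all large $r$. Put $L_r=2r+\lceil\log r\rceil$. Epoch $r$ consists of the stages $t$ with $e^{(r-1)^2}<t\le e^{r^2}$.

In epoch $r$, a bandit *shows* a population by playing it for $r^3$ stages. Each neighbor decodes it as the population whose signature is nearest to the average signal.

Each bandit keeps a tentative best population $b_n$, initially 0. It plays 0 until a fixed epoch late enough for the following steps to fit. From then on, every epoch proceeds as follows.

1. *Display.* Every bandit shows $b_n$.
2. *Check.* The bandits run check $m(r)$ with $L=L_r$. Those that reject become *alarmed* for this epoch.
3. *Alarm.* In each of $N$ rounds, an alarmed bandit shows a population other than $b_n$, and any other bandit shows $b_n$. A bandit becomes alarmed if it sees a neighbor show something different from what that neighbor showed in Step 1.
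4. *Repair.* Each alarmed major bandit samples each of its populations $r^3$ times and rounds the sample means to a fixed finite grid. Alarmed bandits relay these values through the network on a fixed schedule, showing populations 0 and 1 as bits. Each alarmed bandit picks a parameter $\hat\theta\in\Theta$ nearest to the reported values and sets $b_n=j_n^*(\hat\theta)$. The other bandits play $b_n$.
5. *Exploitation.* Every bandit plays $b_n$ until the epoch ends.

Steps 1–4 last $O(r^3)$ stages. In the absence of decoding errors, either all bandits or none are alarmed after Step 3.

By (E.1)–(E.2), parameters with different $j^*$ are a positive distance apart in the major bandits' coordinates. Take the grid fine relative to this distance. Then the probability of a decoding error in epoch $r$, or of a wrong result from a repair in which all bandits take part, is at most $\eta_r=O(e^{-c_0r^3})$ for some $c_0>0$.

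Fix $\theta$, and let $p_r$ be the probability that $b\ne j^*(\theta)$ after Step 4 of epoch $r$. Apart from the errors just described, this requires that $b$ was already wrong and that all bandits accepted. By (C.1),

$$p_r\le r^{1/4}e^{-L_r}p_{r-1}+\eta_r\le e^{-2r}p_{r-1}+\eta_r.$$

Hence

$$e^{r^2}p_r\le e^{-1}\,e^{(r-1)^2}p_{r-1}+e^{r^2}\eta_r,$$

and so $\sum_re^{r^2}p_r<\infty$.

If $b$ is correct, no bandit rejects and no decoding error occurs, then Steps 1, 3 and 4 incur no regret. By (C.2), the expected regret in epoch $r$ is therefore at most

$$c_{m(r)}(\theta)L_r+r^{1/4}\sqrt{L_r}+O(r^3)\big(p_{r-1}+\eta_r+r^{1/4}L_r^{-5}\big)+O(e^{r^2}p_r)\le2r\,(C(\theta)+o(1)).$$

If $t$ lies in epoch $r$, summation gives $R_t(\theta)\le(C(\theta)+o(1))r^2$, while $\log t\ge(r-1)^2$. The rule is efficient. ∎

### B. Proof of Theorem 4

In this proof, sums and the maximum norm $\|\cdot\|$ run over the major bandits' coordinates. By compactness and (E.2), this norm induces the usual topology on $\Theta$. Fix $\varepsilon\in(0,1)$.

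*Robust allocations.* For every $\kappa\in\Theta$ there are weights $w(\kappa)\ge0$ and a radius $\gamma_\kappa\in(0,\varepsilon]$ such that

$$\tfrac12\sum w_{n,j}(\kappa)\big(|\kappa_{n,j}-\lambda_{n,j}|-\gamma_\kappa\big)_+^2\ge1\quad\text{whenever }j^*(\lambda)\ne j^*(\kappa),\tag{10}$$

and

$$j^*(\theta)=j^*(\kappa),\quad\sum w_{n,j}(\kappa)\Delta_{n,j}(\theta)\le C(\kappa)+\varepsilon\quad\text{whenever }\|\theta-\kappa\|\le\gamma_\kappa.\tag{11}$$

To see this, slightly inflate a nearly optimal point of (3), so that its constraints hold strictly and its cost is below $C(\kappa)+\varepsilon/2$. Then add a weight $W$ to each major bandit's best population, which leaves the cost unchanged. Consider the set of $\lambda$ with $j^*(\lambda)\ne j^*(\kappa)$ at which the weighted divergence is at most 1. These sets are compact and decrease with $W$. Their intersection is empty, since any point of it would lie in $B(\kappa)$. So one of them is empty. Compactness and continuity now give (10) and (11) for small $\gamma_\kappa$.

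By (10), $w(\kappa)$ is feasible in (3) at every $\theta$ covered by (11). Thus $C(\theta)\le C(\kappa)+\varepsilon$ near $\kappa$. Since $\varepsilon$ is arbitrary, $C$ is upper semicontinuous.

*A centralized check.* Choose a finite $F\subset\Theta$ such that the balls of radius $\gamma_\kappa/4$ around $\kappa\in F$ cover $\Theta$. Put $\gamma_0=\min_{\kappa\in F}\gamma_\kappa$.

Sample every population of every major bandit $\lceil\sqrt L\rceil$ times. Round the sample means to a fixed finite grid, obtaining $\hat\theta$. For a sufficiently fine grid, $\|\hat\theta-\theta\|\le\gamma_0/4$ except with probability exponentially small in $\sqrt L$.

Select the first $\kappa\in F$ with $\|\hat\theta-\kappa\|\le\gamma_\kappa/2$. Reject if there is none, or if $j^*(\kappa)\ne b$. Otherwise draw $\lceil w_{n,j}(\kappa)L\rceil$ fresh samples from each population of positive weight. Accept if every resulting sample mean is within $\gamma_\kappa$ of $\kappa_{n,j}$. Idle bandits play $b_n$.

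If $b\ne j^*(\theta)$, then (10) with $\lambda=\theta$ and the normal tail bound show that the acceptance probability is at most $e^{-L}$.

If $b=j^*(\theta)$, then, except with probability exponentially small in $\sqrt L$, a point $\kappa$ with $\|\theta-\kappa\|\le3\gamma_\kappa/4$ is selected and accepted. By (11), the check has cost

$$c_\varepsilon(\theta)=\varepsilon+\sup\{C(\kappa):\kappa\in\Theta,\ \|\kappa-\theta\|\le\varepsilon\}.$$

Upper semicontinuity gives $c_\varepsilon(\theta)\to C(\theta)$ as $\varepsilon\to0$.

*Distributed implementation.* In case (a), the rounded means are relayed to all bandits without error in a bounded number of stages. All bandits select the same $\kappa$. Each compares $j_n^*(\kappa)$ with its own $b_n$, and each major bandit tests its own samples.

In case (b), the major bandit knows the whole vector $b$ and performs the check alone. The minor bandits accept.

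In case (c), assign all the sampling to one major bandit, adding the weights over $n$. This leaves (10) and (11) unchanged. That bandit performs the check on its own tentative population. In addition, any bandit whose tentative population differs from a neighbor's rejects. Since the network is connected, unanimous acceptance implies $b=j^*(\kappa)$, as in the centralized check.

In each case, Lemma 7 yields an efficient rule. ∎
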